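\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\flow}{f_{\rm low}}

\title{A short proof of the sharp evaluation complexity bounds for
arbitrary-order regularization with inexpensive constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cartis, Gould and Toint proved that adaptive regularization finds an
$\epsilon$-approximate $q$-th-order-necessary minimizer over any closed set in
$O(\epsilon^{-\frac{p+\beta}{p-q+\beta}})$ evaluations, when $q\le p$ and the
$p$-th derivative of the objective is $\beta$-H\"older continuous. They also
showed that this order is attained when $\beta=1$. We give a short,
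self-contained proof of both statements, for the same algorithm and with the
same constants in the upper bound. Writing the regularization term as an
average of univariate powers replaces the tensor recursion behind the upper
bound by one use of H\"older's inequality. A rescaled staircase replaces the
Hermite interpolation behind the lower bound, and works for every
$\beta\in(0,1]$.
\end{abstract}

\section{Introduction}

Cubic regularization drives the gradient of a smooth nonconvex function below
$\epsilon$ in $O(\epsilon^{-3/2})$ evaluations \cite{NP06,CGT11}. Birgin
\emph{et al.} \cite{BGMST17} lowered this to $O(\epsilon^{-(p+1)/p})$ by using
models of degree $p$. Cartis, Gould and Toint \cite{CGT18} then treated every
optimality order $q\le p$, every H\"older exponent $\beta\in(0,1]$ and every
closed feasible set, the constraints being called inexpensive because only
evaluations of the objective and its derivatives are counted. Their main
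result\footnote{Statement numbers refer to the November 2018 version of
\cite{CGT18}.} (Theorem~3.4) is an explicit bound of order
$\epsilon^{-(p+\beta)/(p-q+\beta)}$ for the AR$p$ algorithm. Its companion
(Theorem~5.4) is an example attaining this order for $\beta=1$.

The technical core of the upper bound is a sharp estimate of the derivatives of
$\|s\|^{p+\beta}$. It is needed because the test on the step involves
derivatives of the regularized model. In \cite[Lemma~2.4]{CGT18} it comes from
an expansion in tensor products whose coefficients obey a two-index recursion.
Rodomanov and Nesterov \cite[Sections~3 and~4]{RN20} obtain it from a series of
identities and sign properties for a recursively defined family of polynomials.
The extensions \cite{BGMT19,CGT20} build on the lemmas of \cite{CGT18}. Gratton
and Toint \cite{GT21} give a compact analysis that avoids the estimate, but
they change the test on the step, and cover unconstrained problems with
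$\beta=1$ and either $q=1$ or $p=q=2$.

The lower bound of \cite{CGT18} prescribes derivatives at the iterates and
joins them by Hermite interpolation. This requires the invertibility of the
interpolation matrix, uniform bounds on the interpolants, and a compatibility
check at each order of differentiation. The monograph \cite{CGT22} and the more
flexible examples of Toint \cite{Toint24} also rely on Hermite interpolation.

\medskip\noindent
{\bf Contributions.} We prove both theorems without either piece of machinery,
by making three changes.
\begin{enumerate}
\item The function $\|s\|^{p+\beta}$ is a multiple of the average of
$|u^Ts|^{p+\beta}$ over the unit sphere. H\"older's inequality then bounds its
$p$-th derivative with the sharp constant. Integrating along a ray gives all
the other estimates, for the Taylor remainder and the regularization term at
once.
\item That the step calculation either succeeds or justifies termination
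follows from one application of Taylor's theorem at a minimizer of the model.
No derivative of order $p+1$ is used.
\item The slow example is an explicit sum of translates of one function, and
its smoothness follows by scaling. It covers all $\beta\in(0,1]$ and all values
of the algorithm's constants.
\end{enumerate}
The ingredients of the first change are classical: Euclidean space embeds
isometrically in $L_r$ (see \cite{Kold05}), and derivatives of the $r$-th power
of the $L_r$ norm are controlled by H\"older's inequality (see \cite{BF66}). We
have not seen them applied to regularization methods. We keep the outer
counting argument of \cite{BGMST17} and the comparison of optimality measures
of \cite{CGT18}, and prove both in full. The rescaling in the third change is
standard for lower bounds \cite{CDHS20}. Smooth steps appear in the univariate
first-order examples of Zhou and Suzuki \cite{ZS26}. For $p=2$, Toint
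\cite{Toint24} already allows the derivatives to be equal at all iterates
except the last, where they vanish.

Section~\ref{sec:alg} states the problem and the algorithm and estimates the
error in the model. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper
and lower bounds, and Section~\ref{sec:concl} concludes.

\medskip\noindent
{\bf Notation.} We fix integers $1\le q\le p$ and a real $\beta\in(0,1]$, and set
\[
r=p+\beta,\qquad (r-j)!=\prod_{\ell=1}^{p-j}(\ell+\beta)\quad(j=0,\dots,p).
\]
Thus $(r-p)!=1$, and $(r-j)!=(r-j)\,(r-j-1)!$ for $j<p$. Vectors carry the
Euclidean norm. For a tensor $S$ of order $j$, $\|S\|$ is the maximum of
$|S[v_1,\dots,v_j]|$ over unit vectors $v_i$, as in \cite{CGT18}, and
$S[v]^j=S[v,\dots,v]$.

\section{Approximate high-order minimizers and the AR$p$ algorithm}
\label{sec:alg}

Let $\calF\subseteq\R^n$ be closed and nonempty. We wish to minimize over
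$\calF$ a function $f\in\mathcal{C}^{p,\beta}(\R^n)$. By this we mean that $f$
is of class $C^p$, that $f\ge\flow$ for some constant $\flow$, and that, for
some $L\ge0$,
\begin{equation}\label{holder}
\|\nabla^pf(x)-\nabla^pf(y)\|\le L\|x-y\|^\beta\qquad(x,y\in\R^n).
\end{equation}
For any $C^q$ function $g$, write
\[
D_g(z,d)=-\sum_{j=1}^q\frac1{j!}\nabla^jg(z)[d]^j
\]
for the decrease predicted by its Taylor polynomial of degree $q$ at $z$. This
quantity is linear in $g$. Put
\[
\phi_{f,q}^\delta(x)=\max\{D_f(x,d): x+d\in\calF,\ \|d\|\le\delta\},
\qquad \chi_q(\delta)=\sum_{j=1}^q\frac{\delta^j}{j!}.
\]
In the terminology of \cite{CGT18}, a point $x\in\calF$ is an
\emph{$(\epsilon,\delta)$-approximate $q$-th-order-necessary minimizer}, where
$\delta\in(0,1]$, if
\begin{equation}\label{term}
\phi_{f,q}^\delta(x)\le\epsilon\,\chi_q(\delta).
\end{equation}

Let $T_p(x,s)=\sum_{j=0}^p\nabla^jf(x)[s]^j/j!$. At the iterate $x_k$, the
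algorithm works with the model
\[
m_k(s)=T_p(x_k,s)+\sigma_kR(s),\qquad\text{where}\quad R(s)=\frac{\|s\|^r}{r!},
\]
and with its optimality measure
\[
\phi_{m_k,q}^\delta(s)=\max\{D_{m_k}(s,d): x_k+s+d\in\calF,\ \|d\|\le\delta\}.
\]
The following is Algorithm~2.1 of \cite{CGT18}.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
{\bf Algorithm 2.1: AR$p$}
\begin{description}
\item[Step 0: Data.] Choose $x_0\in\calF$, $\epsilon\in(0,1)$,
$\varpi,\delta_{-1}\in(0,1]$, $\theta>0$ and
\[
0<\sigma_{\min}\le\sigma_0,\qquad 0<\eta_1\le\eta_2<1,\qquad
0<\gamma_1<1<\gamma_2<\gamma_3 .
\]
Start with $k=0$.

\item[Step 1: Stopping test.] Return $x_k$ if it satisfies \eqref{term} with
$\delta=\delta_{k-1}$.

\item[Step 2: Trial step.] Find $s_k\in\calF-x_k$ and $\delta_k\in(0,1]$ such that
\begin{equation}\label{descent}
m_k(s_k)<m_k(0)
\end{equation}
and
\begin{equation}\label{either}
\|s_k\|\ge\varpi\epsilon^{\frac1{r-q}}
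\qquad\text{or}\qquad
\phi_{m_k,q}^{\delta_k}(s_k)\le\frac{\theta\|s_k\|^{r-q}}{(r-q)!}\,\chi_q(\delta_k).
\end{equation}
Return $x_k$ if there is no such pair.

\item[Step 3: Acceptance.] Form the ratio
\[
\rho_k=\frac{f(x_k)-f(x_k+s_k)}{f(x_k)-T_p(x_k,s_k)} .
\]
The iteration is \emph{successful} if $\rho_k\ge\eta_1$, and then
$x_{k+1}=x_k+s_k$. If it is not, $x_{k+1}=x_k$.

\item[Step 4: Update.] Pick
\[
\sigma_{k+1}\in\begin{cases}
[\max(\sigma_{\min},\gamma_1\sigma_k),\sigma_k]&\text{if }\rho_k\ge\eta_2,\\
[\sigma_k,\gamma_2\sigma_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\
[\gamma_2\sigma_k,\gamma_3\sigma_k]&\text{if }\rho_k<\eta_1.
\end{cases}
\]
Replace $k$ by $k+1$. Resume at Step~1 after a success and at Step~2 after a
failure.
\end{description}
\end{minipage}}
\end{center}

An iteration is counted each time Step~4 is completed. Apart from the
evaluations at $x_0$, the algorithm evaluates $f$ once per iteration, and its
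derivatives at most once per successful iteration. All iterates are feasible,
and $\sigma_k\ge\sigma_{\min}$ throughout.

The first lemma contains everything we need to know about the regularization
term.

\begin{lemma}\label{lem:R}
The function $R$ is of class $C^p$, its derivatives of orders $0,\dots,p$
vanish at the origin, and $\|\nabla^pR(s)\|\le\|s\|^\beta$ for all $s\in\R^n$.
\end{lemma}

\begin{proof}
Let $\mu$ be the uniform measure on the unit sphere of $\R^n$, scaled so that
$\int|u_1|^r\,d\mu(u)=1$. By orthogonal invariance and homogeneity,
\begin{equation}\label{average}
\int|u^Tv|^r\,d\mu(u)=\|v\|^r\qquad(v\in\R^n).
\end{equation}
Hence $R(s)=\int w(u^Ts)\,d\mu(u)$, where $w(t)=|t|^r/r!$. Since $r>p$, the
function $w$ is $C^p$, with $|w^{(j)}(t)|=|t|^{r-j}/(r-j)!$ for $j\le p$. The
sphere is compact, so we may differentiate under the integral. Thus $R$ is
$C^p$ and
\begin{equation}\label{diff}
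\nabla^jR(s)[v_1,\dots,v_j]=\int w^{(j)}(u^Ts)\prod_{i=1}^j(u^Tv_i)\,d\mu(u)
\qquad(j=0,\dots,p),
\end{equation}
which is zero at $s=0$. For $j=p$, apply H\"older's inequality with the
exponents $r/\beta,r,\dots,r$, whose reciprocals add up to $(\beta+p)/r=1$.
By \eqref{average},
\[
|\nabla^pR(s)[v_1,\dots,v_p]|
\le\int|u^Ts|^\beta\prod_{i=1}^p|u^Tv_i|\,d\mu(u)
\le\|s\|^\beta\prod_{i=1}^p\|v_i\|.\qedhere
\]
\end{proof}

The regularization term therefore behaves like a Taylor remainder with $L=1$,
and the two can be estimated together.

\begin{lemma}\label{lem:error}
Let $x\in\R^n$, $\sigma\ge0$ and $e(s)=f(x+s)-T_p(x,s)-\sigma R(s)$. Then
\[
\|\nabla^je(s)\|\le(L+\sigma)\frac{\|s\|^{r-j}}{(r-j)!}
\qquad(s\in\R^n,\ j=0,\dots,p).
\]
\end{lemma}

\begin{proof}
We have $\nabla^pe(s)=\nabla^pf(x+s)-\nabla^pf(x)-\sigma\nabla^pR(s)$, so the
case $j=p$ follows from \eqref{holder} and Lemma~\ref{lem:R}. Suppose the bound
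holds for $j+1$. As $\nabla^je(0)=0$,
\[
\|\nabla^je(s)\|\le\int_0^1\|\nabla^{j+1}e(ts)\|\,\|s\|\,dt
\le\frac{(L+\sigma)\|s\|^{r-j}}{(r-j-1)!}\int_0^1t^{r-j-1}\,dt
=(L+\sigma)\frac{\|s\|^{r-j}}{(r-j)!}.\qedhere
\]
\end{proof}

We next check that the exit in Step~2 is legitimate.

\begin{lemma}\label{lem:exit}
If Step~2 returns $x_k$, then $x_k$ satisfies \eqref{term} for all sufficiently
small $\delta>0$.
\end{lemma}

\begin{proof}
Since $r>p$, the model is coercive and has a global minimizer $s^*$ on the
closed set $\calF-x_k$. Take $s^*=0$ if the origin is such a minimizer. By
Taylor's theorem,
\[
D_{m_k}(s^*,d)=m_k(s^*)-m_k(s^*+d)+o(\|d\|^q),
\]
and $m_k(s^*)\le m_k(s^*+d)$ whenever $x_k+s^*+d\in\calF$. As
$\chi_q(\delta)\ge\delta$, it follows that
\begin{equation}\label{limit}
\phi_{m_k,q}^\delta(s^*)/\chi_q(\delta)\to0\qquad\text{as }\delta\to0 .
\end{equation}
If $s^*\ne0$, then $(s^*,\delta)$ satisfies \eqref{descent} and the second
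condition in \eqref{either} for small $\delta$, so Step~2 does not return
$x_k$. Hence $s^*=0$. Lemma~\ref{lem:R} gives $D_{m_k}(0,d)=D_f(x_k,d)$, so
$\phi_{m_k,q}^\delta(0)=\phi_{f,q}^\delta(x_k)$, and \eqref{limit} yields
\eqref{term}.
\end{proof}

\section{An upper bound on the number of evaluations}\label{sec:upper}

We start with the usual consequences of \eqref{descent}, arguing as in
\cite{BGMST17}.

\begin{lemma}\label{lem:sigma}
For every $k$,
\begin{equation}\label{sigmax}
\sigma_k\le\sigma_{\max}:=\max\left[\sigma_0,\frac{\gamma_3L}{1-\eta_2}\right].
\end{equation}
If iteration $k$ is successful, then
$f(x_k)-f(x_{k+1})\ge\eta_1\sigma_{\min}\|s_k\|^r/r!$.
\end{lemma}

\begin{proof}
By \eqref{descent}, $s_k\neq0$ and $f(x_k)-T_p(x_k,s_k)>\sigma_kR(s_k)>0$. So
$\rho_k$ is well defined and the second claim holds. Lemma~\ref{lem:error} with
$\sigma=0$ and $j=0$ gives
\[
1-\rho_k=\frac{f(x_k+s_k)-T_p(x_k,s_k)}{f(x_k)-T_p(x_k,s_k)}\le\frac L{\sigma_k}.
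\]
The parameter increases only when $\rho_k<\eta_2$, hence only when
$\sigma_k<L/(1-\eta_2)$, and then by a factor of at most $\gamma_3$. This
proves \eqref{sigmax}.
\end{proof}

The next lemma says that a short successful step ends the run.

\begin{lemma}\label{lem:short}
Suppose that iteration $k$ is successful and that
\begin{equation}\label{short}
\|s_k\|<\kappa_s\,\epsilon^{\frac1{r-q}},\qquad\text{where}\quad
\kappa_s=\min\left[\varpi,
\left(\frac{(r-q)!}{L+\sigma_{\max}+\theta}\right)^{\frac1{r-q}}\right].
\end{equation}
Then Step~1 returns $x_{k+1}$.
\end{lemma}

\begin{proof}
The first condition in \eqref{either} fails, so the second holds. Also
$\|s_k\|<1$, so that $\|s_k\|^{r-j}/(r-j)!\le\|s_k\|^{r-q}/(r-q)!$ for
$j\le q$. Apply Lemma~\ref{lem:error} to $e(s)=f(x_k+s)-m_k(s)$. For every $d$
with $x_{k+1}+d\in\calF$ and $\|d\|\le\delta_k$, we get
\begin{align*}
D_f(x_{k+1},d)&=D_{m_k}(s_k,d)+D_e(s_k,d)
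\le\phi_{m_k,q}^{\delta_k}(s_k)+\sum_{j=1}^q\|\nabla^je(s_k)\|\frac{\delta_k^j}{j!}\\
&\le(\theta+L+\sigma_k)\frac{\|s_k\|^{r-q}}{(r-q)!}\,\chi_q(\delta_k)
\le\epsilon\,\chi_q(\delta_k),
\end{align*}
the last inequality coming from \eqref{sigmax} and \eqref{short}.
\end{proof}

Counting the iterations now gives \cite[Theorem~3.4]{CGT18}, with its original
constants.

\begin{theorem}\label{thm:upper}
Let $f\in\mathcal{C}^{p,\beta}(\R^n)$, let $\calF$ be closed and nonempty, and
let $\epsilon\in(0,1)$. With $\sigma_{\max}$ as in \eqref{sigmax}, define
\[
\kappa_p=\frac{(p+\beta)!}{\eta_1\sigma_{\min}}
\max\left\{\varpi^{-(p+\beta)},
\left[\frac{L+\sigma_{\max}+\theta}{(p-q+\beta)!}\right]^{\frac{p+\beta}{p-q+\beta}}\right\}.
\]
Every run of Algorithm~2.1 returns a point satisfying \eqref{term} for some
$\delta\in(0,1]$, after at most
\[
N=\left\lfloor\kappa_p\,(f(x_0)-\flow)\,\epsilon^{-\frac{p+\beta}{p-q+\beta}}\right\rfloor+1
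\]
successful iterations and at most
\begin{equation}\label{total}
\left\lfloor N\left(1+\frac{|\log\gamma_1|}{\log\gamma_2}\right)
+\frac1{\log\gamma_2}\log\frac{\sigma_{\max}}{\sigma_0}\right\rfloor
\end{equation}
iterations altogether.
\end{theorem}

\begin{proof}
Suppose that $k$ iterations have been completed and that $S$ of them were
successful. By Lemma~\ref{lem:sigma}, no iteration increases $f$. By
Lemmas~\ref{lem:sigma} and~\ref{lem:short}, each successful one, except
possibly the last, decreases $f$ by at least
\[
\frac{\eta_1\sigma_{\min}}{r!}\,\kappa_s^r\,\epsilon^{\frac r{r-q}}
=\kappa_p^{-1}\epsilon^{\frac r{r-q}} .
\]
The total decrease is at most $f(x_0)-\flow$, so $S\le N$. Step~4 multiplies
the regularization parameter by at least $\gamma_1$ after a success and by at
least $\gamma_2$ after a failure. Hence
\[
\sigma_0\,\gamma_1^{S}\gamma_2^{k-S}\le\sigma_k\le\sigma_{\max}.
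\]
Taking logarithms and using $S\le N$ shows that the integer $k$ is at most
\eqref{total}. The algorithm therefore stops. Its output satisfies \eqref{term},
either by the test in Step~1 or by Lemma~\ref{lem:exit}.
\end{proof}

\section{A matching lower bound for every H\"older exponent}\label{sec:lower}

To show that the order of this bound is attained, we build a function that
presents the algorithm with the same model, up to an additive constant, at
every iteration.

\subsection{A smooth staircase}

Fix a $C^\infty$ function $\psi:\R\to[0,1]$ equal to $1$ for $|t|\le\frac14$
and to $0$ for $|t|\ge\frac13$. Define
\[
G(t)=\begin{cases}1-t^q\psi(t)&\text{if }t\le0,\\
(1-t^q)\psi(t)&\text{if }t\ge0.\end{cases}
\]
Then $G(t)=1-t^q$ for $|t|\le\frac14$, so $G$ is $C^\infty$. It takes values in
$[0,2]$, equals $1$ for $t\le-\frac13$, and equals $0$ for $t\ge\frac13$. For an
integer $K\ge1$, the staircase with $K$ steps is
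\[
F(t)=\sum_{i=0}^{K-1}G(t-i).
\]
For $|t|\le\frac14$, we read off that
\begin{equation}\label{stairs}
F(k+t)=K-k-t^q\quad(k=0,\dots,K-1),\qquad F(K+t)=0 .
\end{equation}
Near any given point, all terms of the sum but at most one are identically $0$
or $1$. So $0\le F\le K+1$, and both $|F^{(p)}|$ and $|F^{(p+1)}|$ are bounded by
\[
M=\max\big[\,\|G^{(p)}\|_\infty,\|G^{(p+1)}\|_\infty\big],
\]
a constant depending only on $p$ and $q$. Consequently
\begin{equation}\label{Fholder}
|F^{(p)}(t)-F^{(p)}(t')|\le M\min[\,2,|t-t'|\,]\le2M|t-t'|^\beta .
\end{equation}

\subsection{Slow convergence of the AR$p$ algorithm}

Given the constants of Step~0, set
\[
a=\frac{r\,\sigma_0}{q\,r!},\qquad
c=1+\frac{\chi_q(\delta_{-1})}{a\,\delta_{-1}^{\,q}} .
\]
The first makes the minimizer of the model fall on the next step of the
staircase, and the second makes the stopping test fail. Neither depends on
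$\epsilon$ or $n$.

\begin{theorem}\label{thm:lower}
Let $n\ge1$ and $\epsilon\in(0,1)$. Suppose that $\calF$ contains a ray
$\{x_0+tv:t\ge0\}$ with $\|v\|=1$, as is the case when $\calF=\R^n$. There is an
$f\in\mathcal{C}^{p,\beta}(\R^n)$, with H\"older constant $L=2aM$ and values in
$[0,3ac^{r/(r-q)}]$, on which Algorithm~2.1 has a run from $x_0$ of exactly
\[
k_\epsilon=\left\lceil\epsilon^{-\frac{p+\beta}{p-q+\beta}}\right\rceil
\]
iterations. In this run every iteration is successful, every step is a global
minimizer of the model, and $\sigma_k$ and $\delta_k$ are constant.
\end{theorem}

\begin{proof}
Take $K=k_\epsilon$, $h=(c\epsilon)^{1/(r-q)}$ and
\[
f(x)=a\,h^r\,F\!\left(\frac{v^T(x-x_0)}h\right).
\]
The bound on the values of $f$ follows from $K+1\le3\epsilon^{-r/(r-q)}$.
Differentiating $p$ times leaves the factor $ah^\beta$, so \eqref{Fholder}
gives \eqref{holder} with $L=2aM$.

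We show by induction that the run can be continued with $x_k=x_0+khv$,
$\sigma_k=\sigma_0$ and $\delta_{k-1}=\delta_{-1}$ up to $k=K$. Assume this for
some $k<K$. By \eqref{stairs},
\[
f(x_k)-T_p(x_k,s)=D_f(x_k,s)=a\,h^{r-q}(v^Ts)^q .
\]
The feasible displacement $d=\delta_{-1}v$ gives
$D_f(x_k,d)=ac\epsilon\,\delta_{-1}^{\,q}>\epsilon\chi_q(\delta_{-1})$, so
Step~1 does not stop. Next, writing $\|s\|=ht$ and using $\sigma_0/r!=aq/r$,
\[
m_k(s)-m_k(0)\ge a\,h^r\Big(\frac qr\,t^r-t^q\Big)\ge-a\,h^r\Big(1-\frac qr\Big),
\]
since the middle expression is smallest at $t=1$. Both inequalities are
equalities at $s=hv$. Thus $s_k=hv$ is a feasible global minimizer of the model
and satisfies \eqref{descent}. As $c\ge1\ge\varpi$, it satisfies the first
condition in \eqref{either}, so we may take $\delta_k=\delta_{-1}$. By
\eqref{stairs}, the actual and predicted decreases both equal $ah^r$. Hence
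$\rho_k=1$, the step is accepted, and Step~4 allows $\sigma_{k+1}=\sigma_0$.
This completes the induction.

Finally, $f$ vanishes near $x_K$ by \eqref{stairs}, so Step~1 returns $x_K$.
\end{proof}

Two comments clarify the scope of this result.
\begin{enumerate}
\item The example of \cite{CGT18} uses $\beta=1$, $\sigma_k=p!$, $\delta_k=1$
and global minimizers of the model. With these choices $a=1/q$ and
$c=1+q\chi_q(1)$, so our bounds on the range of $f$ and on its Lipschitz
constant depend only on $p$ and $q$. This is \cite[Theorem~5.4]{CGT18}.
Earlier examples with H\"older continuous Hessians, for $q=1$, are given in
\cite{CGT17}.
\item As in \cite{CGT18}, the function depends on $\epsilon$, and the theorem
concerns Algorithm~2.1. It is not a lower bound for all methods: for
unconstrained problems with $n=q=1$, bisection-type algorithms need only
$O(\log(1/\epsilon))$ evaluations \cite{ZS26}.
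\end{enumerate}

\section{Summary and further comments}\label{sec:concl}

We have derived the upper bound of \cite{CGT18}, with unchanged constants, from
elementary calculus and H\"older's inequality. An explicit staircase shows that
its order is attained for all $p$, $q$, $\beta$ and $n$.

The averaging formula also gives the best H\"older constant of
$\nabla^p\|s\|^r$. The function $w^{(p)}(t)$ equals $|t|^\beta$ for even $p$ and
$\operatorname{sign}(t)|t|^\beta$ for odd $p$. It is $\beta$-H\"older continuous
with constant $C=1$ in the first case and $C=2^{1-\beta}$ in the second.
Subtracting \eqref{diff} at two points and using H\"older's inequality as
before, we obtain
\[
\|\nabla^pR(s)-\nabla^pR(s')\|\le C\|s-s'\|^\beta .
\]
Equality holds for $s'=0$ when $p$ is even and for $s'=-s$ when $p$ is odd, as
one sees by restricting $R$ to the line through $s$ and the origin. The best
constant is therefore $C\,r!$. Rodomanov and Nesterov \cite{RN20} proved this
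for odd $p$ and for $\beta=1$, and obtained it within a factor of two in the
remaining cases.

The iterates of our example travel a distance that grows without bound as
$\epsilon$ tends to zero. It therefore does not settle the question, raised in
\cite{CGT18}, of slow convergence on general feasible sets that contain no ray.

{\footnotesize
\begin{thebibliography}{99}

\bibitem{BGMT19} S.~Bellavia, G.~Gurioli, B.~Morini and Ph.~L. Toint.
Adaptive regularization algorithms with inexact evaluations for nonconvex
optimization. arXiv:1811.03831, 2018.

\bibitem{BGMST17} E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'{\i}nez,
S.~A. Santos and Ph.~L. Toint. Worst-case evaluation complexity for
unconstrained nonlinear optimization using high-order regularized models.
\emph{Math. Program.}, 163:359--368, 2017.

\bibitem{BF66} R.~Bonic and J.~Frampton. Smooth functions on Banach manifolds.
\emph{J. Math. Mech.}, 15:877--898, 1966.

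\bibitem{CDHS20} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford. Lower bounds
for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.

\bibitem{CGT11} C.~Cartis, N.~I.~M. Gould and Ph.~L. Toint. Adaptive cubic
regularisation methods for unconstrained optimization. Part II.
\emph{Math. Program.}, 130:295--319, 2011.

\bibitem{CGT17} C.~Cartis, N.~I.~M. Gould and Ph.~L. Toint. Worst-case
evaluation complexity and optimality of second-order methods for nonconvex
smooth optimization. arXiv:1709.07180, 2017.

\bibitem{CGT18} C.~Cartis, N.~I.~M. Gould and Ph.~L. Toint. Sharp worst-case
evaluation complexity bounds for arbitrary-order nonconvex optimization with
inexpensive constraints. arXiv:1811.01220, 2018. Published in
\emph{SIAM J. Optim.}, 30:513--541, 2020.

\bibitem{CGT20} C.~Cartis, N.~I.~M. Gould and Ph.~L. Toint. Strong evaluation
complexity bounds for arbitrary-order optimization of nonconvex nonsmooth
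composite functions. arXiv:2001.10802, 2020.

\bibitem{CGT22} C.~Cartis, N.~I.~M. Gould and Ph.~L. Toint. \emph{Evaluation
Complexity of Algorithms for Nonconvex Optimization}. SIAM, Philadelphia, 2022.

\bibitem{GT21} S.~Gratton and Ph.~L. Toint. Adaptive regularization
minimization algorithms with non-smooth norms and Euclidean curvature.
arXiv:2105.07765, 2021.

\bibitem{Kold05} A.~Koldobsky. \emph{Fourier Analysis in Convex Geometry}.
American Mathematical Society, Providence, 2005.

\bibitem{NP06} Yu.~Nesterov and B.~T. Polyak. Cubic regularization of Newton
method and its global performance. \emph{Math. Program.}, 108:177--205, 2006.

\bibitem{RN20} A.~Rodomanov and Yu.~Nesterov. Smoothness parameter of power of
Euclidean norm. \emph{J. Optim. Theory Appl.}, 185:303--326, 2020.

\bibitem{Toint24} Ph.~L. Toint. Examples of slow convergence for adaptive
regularization optimization methods are not isolated. arXiv:2409.16047, 2024.

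\bibitem{ZS26} H.~Zhou and T.~Suzuki. On the complexity of finding stationary
points of $p$-th order H\"older smooth functions in one dimension.
arXiv:2610.16295, 2026.

\end{thebibliography}
}

\end{document}
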